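\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algorithmic,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\br}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OT}{\textnormal{OT}}
\newcommand{\gap}{\textnormal{gap}}
\newcommand{\ACal}{\mathcal{A}}
\newcommand{\ECal}{\mathcal{E}}
\newcommand{\NCal}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
{\bf\LARGE Kernel-Based Optimal Transport in Time Polynomial\\[.2cm] in Both the Dimension and the Accuracy}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Kernel-based optimal transport (OT) estimators converge at the rate $n^{-1/2}$, but their guarantees require filling points that cover the domain, and hence time exponential in the dimension $d$. We show that this cost can be avoided. Suppose that the two measures have densities at most $M$ with respect to a known log-concave measure, such as the uniform measure on a cube. Suppose also that one Kantorovich potential has norm at most $B$ in the reproducing kernel Hilbert space of a kernel bounded by one. We give an estimator of the quadratic OT cost that has expected error at most $9B/\sqrt n$ from $n$ samples and runs in time $O(d^2(Mn)^C)$, where all constants are absolute. No smoothness of the kernel or of the densities is needed, nor any strong convexity or sum-of-squares representation. On the cube, the Monge map is also recovered in polynomial time. The algorithm places its filling points adaptively, by list-decoding the unknown displacement at decreasing temperatures. A lower bound shows that a polynomial dependence on $M$ is necessary when the kernel is accessed through evaluations.
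\end{abstract}

\section{Introduction}
Optimal transport (OT) compares two probability measures through the cheapest way of moving one onto the other~\citep{San15}. In applications the measures are known through $n$ samples in $\br^d$, and $d$ is often large. The single-cell data studied by~\citet{Lin23}, for example, have $d=48$.

\paragraph{Curse of Dimensionality.} For the squared Euclidean cost, the plug-in estimator converges at the rate $n^{-2/d}$ in high dimension~\citep{Chi20}. Kernel-based OT escapes this rate by placing the dual potentials in a reproducing kernel Hilbert space (RKHS). \citet{Vac21} obtained the rate $\tilde O(n^{-1/2})$ in this way from a semidefinite program, and~\citet{Muz21} extended the approach to transport maps. \citet{Lin23} then designed a semismooth Newton method that solves the program much faster in practice.

\paragraph{Filling Points.} These works remove $d$ from the exponent of $n$, but all three note that their constants can be exponential in $d$. The dual problem has one constraint for every pair of points. It is imposed only at a finite set of \emph{filling points}, and the analysis needs these points to form a fine net of a $2d$-dimensional domain. A faster solver does not reduce the size of such a net.

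This obstacle is computational. If the $c$-transform of an RKHS function could be evaluated, stochastic gradient ascent would attain the error $O(B/\sqrt n)$ in every dimension, where $B$ bounds the norm of the potential. Evaluating that transform, however, is a global nonconvex minimization in $\br^d$. Replacing the minimum by a soft minimum at temperature $\varepsilon$ does not settle the matter: importance sampling around $x$ needs $\exp(\Theta(\|x-y\|^2/\varepsilon))$ draws to detect a destination $y$, and $\varepsilon$ must shrink with the target error. We therefore ask:
\begin{center}
\emph{Can kernel-based OT attain its statistical rate in time polynomial in both $d$ and $n$?}
\end{center}

\paragraph{Contributions.} We answer this question positively, for every bounded kernel, when both measures have density at most $M$ with respect to a common log-concave reference.
\begin{enumerate}
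\item We estimate the OT cost with expected error $9B/\sqrt n$ in time $O(d^2(Mn)^C)$ (Theorem~\ref{thm:cost}). Accuracy $\eta$ thus takes time polynomial in $d$, $M$ and $B/\eta$. If no optimal potential lies in the RKHS ball, the bound increases only by the approximation error of that ball.
\item We compute a transport rule with small duality gap at the same cost. It converges to the Monge map under the usual curvature condition, and on the cube without that condition (Theorem~\ref{thm:map}).
\item We show that $M^{\Omega(1)}$ samples and kernel evaluations are necessary, even on instances where a constant number of samples suffices statistically (Theorem~\ref{thm:lower}).
\end{enumerate}
The proof has two main ingredients. Lemma~\ref{lem:overlap} shows that the Gibbs measure of \emph{any} bounded function has polynomially large overlap with a known distribution centered at the true destination. Lemma~\ref{lem:decode} turns this overlap into a short list of guesses for the destination, accurate enough to halve the temperature at no increase in cost.

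Our results concern complexity. The exponent given by the proof is very large ($C\approx 3\cdot 10^4$), we have not tried to reduce it, and we do not claim that the algorithm is practical as stated.

\paragraph{Organization.} Section~\ref{sec:related} discusses related work. Section~\ref{sec:prelim} states the assumptions and the model of computation. Section~\ref{sec:alg} develops the algorithm and states the theorems, and Section~\ref{sec:conclu} concludes. All proofs are in the appendix.

\section{Further Related Works}\label{sec:related}
The estimators of~\citet{Vac21} and~\citet{Muz21} build on the kernel sums of squares of~\citet{Rud20}. We address the same estimation problem with a different estimator, which solves no semidefinite program. Minimax rates for smooth maps in fixed dimension are due to~\citet{Hut21} and~\citet{Man21}, and~\citet{Jac26} give nearly optimal running times for smooth densities in dimensions two and three. \citet{Div22} prove statistical rates for general classes of potentials, including RKHS balls, without an efficient algorithm. They also show that a nonlinear class of low statistical complexity is hard to learn under a lattice assumption. Stochastic gradient methods in an RKHS were applied to entropic OT by~\citet{Gen16}, at fixed regularization.

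Transport in time polynomial in the dimension has been studied under the name of computational concentration of measure~\citep{Ete20}. \citet{Bei25} transport a product measure to a sequentially samplable one in polynomial time. Their algorithm approaches the cost of the Knothe--Rosenblatt coupling, which in general exceeds the optimal cost.

Several of our tools are known. The basic proposal is one step of the proximal sampler~\citep{Lee21}. Lemma~\ref{lem:tau} is the property $(\tau)$ of~\citet{Mau91}, applied to its conditional laws. Lemma~\ref{lem:decode} combines Tweedie's formula~\citep{Efr11} with the dissipation of divergences along the heat flow, a tool used for instance by~\citet{Che22}. The task solved by that lemma resembles list-decodable mean estimation~\citep{Cha17}. From samples alone, the analogous radius is out of reach of efficient statistical query algorithms~\citep{Dia18}. We can reach it because we are able to sample posteriors. The outer loop is online gradient ascent~\citep{Zin03}.

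\section{Background: Kernel-Based OT}\label{sec:prelim}
Let $c(x,y)=\frac12\|x-y\|^2$, and let $\OT$ be the minimum of $\int c\,d\pi$ over the couplings $\pi$ of two probability measures $\mu$ and $\nu$ on $\br^d$. We observe independent samples $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$.

\begin{assumption}\label{ass:main}
We are given a number $M\ge1$, a log-concave probability density $\rho$ with $\Omega=\{\rho>0\}$, and a Borel positive semidefinite kernel $k$ on $\Omega$ with $k(y,y)\le1$. The measures $\mu,\nu$ are absolutely continuous with respect to $\rho$, and
\[
\int\Big(\frac{d\mu}{d\rho}\Big)^2d\rho\le M,\qquad \int\Big(\frac{d\nu}{d\rho}\Big)^2d\rho\le M .
\]
\end{assumption}
The last condition holds in particular if both density ratios are at most $M$. Let $H$ be the RKHS of $k$. For a bounded Borel function $v$ on $\Omega$, the $c$-transform and the semi-dual objective are
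\[
v^c(x)=\inf_{y\in\Omega}\{c(x,y)-v(y)\},\qquad D(v)=\int v^c\,d\mu+\int v\,d\nu .
\]
Weak duality gives $D(v)\le\OT$, and we call $v$ a \emph{Kantorovich potential} if equality holds. For $B>0$, define the approximation error
\[
\Delta_B=\OT-\sup_{\|v\|_H\le B}D(v)\ \ge\ 0 .
\]
It vanishes under the premise of kernel-based OT, namely that a Kantorovich potential lies in the ball of radius $B$. Every $v$ in this ball satisfies $|v|\le B$ and $|v^c|\le B$ on $\Omega$.

Let $\varphi_s$ be the density of $\NCal(0,sI)$, and put
\[
\rho_s=\rho*\varphi_s,\qquad \rho_s(y\mid z)=\frac{\rho(y)\,\varphi_s(z-y)}{\rho_s(z)} .
\]
A \emph{reference call} evaluates $\rho_s(z)$ or draws from $\rho_s(\cdot\mid z)$. We count reference calls, kernel evaluations, and elementary real operations, which include $\exp$, $\log$, and uniform and Gaussian draws. For the cube and the standard Gaussian, a reference call reduces to $d$ one-dimensional Gaussian computations. For general $\rho$ it is a log-concave integration or sampling problem, for which polynomial-time approximations exist~\citep{Lov06}. We treat these calls as exact.

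\begin{remark}
\citet{Vac21} and~\citet{Lin23} assume smooth densities, bounded above and below on bounded convex sets. If the two sets coincide, Assumption~\ref{ass:main} holds with $\rho$ uniform and with $M$ at most the ratio of the two density bounds. Otherwise, take a convex set $\Omega$ containing both, of diameter $\ell$. Extend the kernel by zero outside the target support, add the indicator of the complement as one more feature, and extend the potential by the constant $-(B+\ell^2/2)$. This preserves its $c$-transform on $\Omega$ and gives norm at most $2B+\ell^2/2$. In that case $M$ also contains a ratio of volumes.
\end{remark}

\begin{remark}
For Sobolev kernels, $B$ itself may grow quickly with $d$, and our theorem then bounds the time by a polynomial in the sample size. For kernels with interactions of bounded order, all parameters can be polynomial. As an example, let $\Omega=[0,1]^d$, let $\chi_F(y)=\prod_{j\in F}\cos(\pi y_j)$, and let $k(y,y')$ be the average of $\chi_F(y)\chi_F(y')$ over $|F|\le p$. Take $v=\sum_{|F|\le p}b_F\chi_F$ with $\sum|b_F|\le1/(2\pi^2p)$. Its Hessian has nuclear norm at most $1/2$, so $y\mapsto y-\nabla v(y)$ is the gradient of a strongly convex function and maps the cube into itself with Jacobian at least $1/2$. Let $\nu$ have any density bounded by $M/2$, and let $\mu$ be its image. Then Assumption~\ref{ass:main} holds, and $v$ is a Kantorovich potential of norm at most $(d+1)^{p/2}$.
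\end{remark}

We use the following classical results.
\begin{itemize}
\item \emph{Pr\'ekopa--Leindler inequality}~\citep{Pre73}. If nonnegative Borel functions on $\br^d$ satisfy $f(x)g(y)\le h(\frac{x+y}2)^2$ for all $x,y$, then $\int f\int g\le(\int h)^2$. Convolutions of log-concave densities are log-concave; in particular, so is $\rho_s$.
\item \emph{Brenier's theorem}~\citep{Bre91,San15}. Absolutely continuous measures with finite second moments have a unique optimal coupling $(X,Y_\star)$. It satisfies $Y_\star=T(X)$ and $X=S(Y_\star)$ for Borel maps $T,S$. There are Borel functions $u^\dagger,v^\dagger:\br^d\to[-\infty,\infty)$ with $u^\dagger(x)+v^\dagger(y)\le c(x,y)$ everywhere, and with equality at $(X,Y_\star)$ almost surely.
\end{itemize}
Brenier's theorem applies to $\mu,\nu$ by the Cauchy--Schwarz inequality, since $\rho$ has finite fourth moments. The functions $u^\dagger,v^\dagger$ appear only in the analysis and need not belong to $H$.

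\section{Method and Analysis}\label{sec:alg}
Given $x$ and a candidate potential $v$, gradient ascent on $D$ requires a maximizer of $v(y)-c(x,y)$. We replace the maximizer by a \emph{certificate} $(P,\kappa,\varepsilon)$. It consists of a probability measure $P$ on finitely many filling points, a price $\kappa$, and a temperature $\varepsilon$. Its \emph{value} is $\int v\,dP-\kappa$. Two properties will suffice, each for most $x\sim\mu$:
\begin{itemize}
\item \emph{Soundness:} any fixed dual feasible pair $(u^\circ,v^\circ)$ satisfies $u^\circ(x)+\int v^\circ dP\le\kappa$.
\item \emph{Completeness:} the value is nearly as large as $v(T(x))-c(x,T(x))$.
\end{itemize}
Thus the certificate has to compete with the unknown destination $T(x)$, but not with the global maximizer.

\subsection{A family of proposals}
Fix $x\in\Omega$ and $\varepsilon>0$, and write $s=\varepsilon/2$ throughout. For a shift $a\in\br^d$, define a probability density on $\br^d\times\Omega$ by
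\begin{equation}\label{eq:q}
q_a(z,y)=\varphi_s(z-x-a)\,\rho_s(y\mid z+a).
\end{equation}
Under $q_a$, the point $z$ is Gaussian with mean $x+a$, and $y$ is obtained by denoising a noisy copy of $x+2a$. The shift that corresponds to a destination $y_0$ is therefore $(y_0-x)/2$. Ratios of these densities are computable from reference calls, because $\rho(y)$ cancels.

\begin{lemma}\label{lem:tau}
Let $u,v:\Omega\to[-\infty,\infty)$ be Borel with $u(x)+v(y)\le c(x,y)$, and put
\[
Z_{u,v}(x)=\iint e^{(u(x)+v(y))/\varepsilon}\,q_0(z,y)\,dz\,dy .
\]
Then $\int Z_{u,v}\,d\rho\le1$.
\end{lemma}

\begin{lemma}\label{lem:shift}
For all $a,b\in\br^d$, we have $\iint q_b^2/q_a\le\exp(2\|a-b\|^2/s)$.
\end{lemma}
The first lemma will give soundness. By the second, $q_a$ is an efficient proposal for $q_b$ as long as $\|a-b\|^2/s$ is logarithmic.

\subsection{Overlap with the true destination}
The candidate $v$ may be very irregular, so we cannot expand it around the destination. The next lemma takes the place of such an expansion. For $y_0\in\Omega$ with $x=S(y_0)\in\Omega$, put $a=(y_0-x)/2$ and
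\begin{equation}\label{eq:overlap}
O_v(y_0)=\iint\min\Big\{q_a(z,y),\ e^{(v(y)-v(y_0)+c(x,y_0))/\varepsilon}\,q_0(z,y)\Big\}\,dz\,dy .
\end{equation}

\begin{lemma}\label{lem:overlap}
Let $L\ge1$. Let $\Gamma$ be the set of $y_0\in\Omega$ for which $x=S(y_0)$ lies in $\Omega$, $u^\dagger(x)+v^\dagger(y_0)=c(x,y_0)$, and $Z_{u^\dagger,v^\dagger}(x)\le L$. For every bounded Borel $v$ and every $\tau>0$,
\[
\rho\big(\{y_0\in\Gamma: O_v(y_0)<\tau\}\big)\le(18L^2\tau)^{1/4}.
\]
\end{lemma}
The bound does not depend on $v$, $d$ or $\varepsilon$. In the proof, exchanging the roles of $y_0$ and $y$ cancels the potential, and log-concavity bounds what remains from below by a square.

\subsection{Decoding the shift}
By Lemma~\ref{lem:overlap}, the $z$-marginal of the Gibbs measure $e^{v/\varepsilon}q_0$, suitably scaled, overlaps a Gaussian centered at $x+a$. The next lemma recovers that center.

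\begin{lemma}\label{lem:decode}
Let $\gamma$ be a probability density on $\br^d$ with $\int\sqrt{\gamma(z)\varphi_s(z-z_\star)}\,dz\ge\beta$, where $z_\star\in\br^d$ and $0<\beta\le1/e$. Draw $t$ uniformly from $[s,2s]$, $z_0\sim\gamma$, and $\omega\sim\NCal(z_0,tI)$. Then draw $r\ge256d/\beta^2$ independent points $z_1,\dots,z_r$ from the density proportional to $\gamma(z)\varphi_t(\omega-z)$, and set
\begin{equation}\label{eq:decode}
\hat z=\omega+\frac{s+t}{t}\Big(\frac1r\sum_{l=1}^rz_l-\omega\Big).
\end{equation}
With probability at least $\beta^2/16$, we have $\|\hat z-z_\star\|^2\le324\,s\log(1/\beta)$.
\end{lemma}

To apply the lemma, let $\ACal$ be a finite list of shifts, let $\theta$ be a guess for $v(T(x))-c(x,T(x))$, and let $K$ be a truncation level. Define
\begin{equation}\label{eq:gibbs}
Q=\frac1{|\ACal|}\sum_{a\in\ACal}q_a,\qquad g(z,y)=e^{(v(y)-\theta)/\varepsilon}q_0(z,y),\qquad \bar g=\min\{g,KQ\}.
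\end{equation}
Algorithm~\ref{alg:decode} uses rejection sampling to carry out Lemma~\ref{lem:decode} for the normalized $z$-marginal of $\bar g$.

\begin{algorithm}[!t]
\caption{Drawing one new shift}\label{alg:decode}
\begin{algorithmic}[1]
\STATE Every proposal $(z,y)$ below is accepted with probability $\bar g(z,y)/(KQ(z,y))$.
\STATE Propose $(z,y)\sim Q$ until one proposal is accepted. Let $z_0$ be its first component.
\STATE Draw $t$ uniformly from $[s,2s]$, and draw $\omega\sim\NCal(z_0,tI)$.
\REPEAT
\STATE Draw $a\in\ACal$ with probability proportional to $\varphi_{s+t}(\omega-x-a)$.
\STATE Propose $z\sim\NCal\big(\frac{t(x+a)+s\omega}{s+t},\frac{st}{s+t}I\big)$ and $y\sim\rho_s(\cdot\mid z+a)$.
\UNTIL{$r$ proposals are accepted, with first components $z_1,\dots,z_r$}
\STATE \textbf{Output:} $\hat z-x$, where $\hat z$ is given by Eq.~\eqref{eq:decode}.
\end{algorithmic}
\end{algorithm}

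\begin{remark}
The radius and the success probability in Lemma~\ref{lem:decode} depend on the overlap alone. They do not depend on $K$, or on the size and accuracy of the current list. Losses therefore do not accumulate from one temperature to the next, which is why the running time is polynomial in the accuracy. The normalized overlap can be small only if $\bar g$ has large mass. In that case we already hold a certificate of value at least $\theta$, and no decoding is needed.
\end{remark}

\subsection{Algorithm}
Let $\Lambda=2^J$ be the smallest power of two with $\Lambda\ge256Mn$, and let $\delta=\Lambda^{-1/2}\le1/(16\sqrt n)$. Set
\begin{equation}\label{eq:params}
\begin{gathered}
\tau=\Lambda^{-19},\qquad\beta=\Lambda^{-22},\qquad R^2=648\log(1/\beta),\qquad N=\Lambda^{46},\qquad r=d\Lambda^{45},\\
K=2Ne^{2R^2}/\tau,\qquad m=8K\Lambda^2/\tau,\qquad U=2N(r+1)K\Lambda^2/\tau .
\end{gathered}
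\end{equation}
Here $N,K,m$ are at most fixed powers of $\Lambda$, and $r,U$ are at most $d$ times such powers. Algorithm~\ref{alg:fill} computes a certificate. Algorithm~\ref{alg:main} uses certificates in place of $c$-transforms.

\begin{algorithm}[!t]
\caption{Adaptive filling points for $(v,x)$}\label{alg:fill}
\begin{algorithmic}[1]
\STATE Record the trivial certificate: $P$ is the point mass at $x$, and $\kappa=\varepsilon=0$.
\FOR{$\theta\in\{-B+iB/\Lambda: i=0,\dots,2\Lambda\}$}
\STATE Set $\ACal=\{0\}$.
\FOR{$j=0,\dots,J$}
\STATE Set $\varepsilon=2^{-j}B$ and $s=\varepsilon/2$, and define $Q,g,\bar g$ by Eq.~\eqref{eq:gibbs}.
\STATE Draw $(z_l,y_l)\sim Q$ independently for $l\le m$, and set $w_l=q_0(z_l,y_l)/(mQ(z_l,y_l))$.
\STATE Let $P$ give probability $p_l\propto w_le^{v(y_l)/\varepsilon}$ to $y_l$.
\STATE Record $(P,\kappa,\varepsilon)$ with $\kappa=\varepsilon\sum_lp_l\log(p_l/w_l)+5\varepsilon\log\Lambda$.
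\STATE If $j<J$, replace $\ACal$ by the outputs of $N$ independent runs of Algorithm~\ref{alg:decode}. If these runs need more than $U$ proposals in total, stop them and go to the next $\theta$.
\ENDFOR
\ENDFOR
\STATE \textbf{Output:} a recorded certificate of largest value $\int v\,dP-\kappa$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[!t]
\caption{Kernel-based OT with adaptive filling points}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} $v_1=0$.
\FOR{$i=1,\dots,n$}
\STATE Run Algorithm~\ref{alg:fill} on $(v_i,X_i)$ to obtain $(P_i,\kappa_i,\varepsilon_i)$, with value $V_i$.
\STATE Draw $W_i\sim P_i$ and set $G_i=k(Y_i,\cdot)-k(W_i,\cdot)$.
\STATE Let $v_{i+1}$ be the projection of $v_i+\frac{B}{2\sqrt n}G_i$ onto $\{\|v\|_H\le B\}$.
\ENDFOR
\STATE \textbf{Output:} $\widehat{\OT}=\frac1n\sum_{i=1}^n\big(v_i(Y_i)-\min\{V_i,B\}\big)$.
\end{algorithmic}
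\end{algorithm}

\subsection{Convergence Analysis}
Assumption~\ref{ass:main} is in force from now on. In the next two propositions, $v$ is any Borel function with $|v|\le B$, the pair $(X,Y_\star)$ is the optimal coupling, and $(P,\kappa,\varepsilon)$ is the output of Algorithm~\ref{alg:fill} on $(v,X)$.

\begin{proposition}[Soundness]\label{prop:sound}
Fix a Borel function $v^\circ$ with $|v^\circ|\le B$, and let $u^\circ=(v^\circ)^c$. With probability at least $1-2\delta$,
\[
\sigma:=\kappa-u^\circ(X)-\int v^\circ dP\ \ge\ \varepsilon\log\Lambda
\qquad\text{and}\qquad
\Big(1-\frac1\Lambda\Big)\int c(X,\cdot)\,dP\le\kappa+\frac d2\,\sigma .
\]
\end{proposition}

\begin{proposition}[Completeness]\label{prop:complete}
With probability at least $1-3\delta$,
\[
\int v\,dP-\kappa\ \ge\ v(Y_\star)-c(X,Y_\star)-26B\delta .
\]
\end{proposition}

These two properties give our main result.

\begin{theorem}\label{thm:cost}
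For every $d\ge1$, $B>0$ and $n\ge1$, Algorithm~\ref{alg:main} satisfies
\[
\EE\,\big|\widehat{\OT}-\OT\big|\le\Delta_B+\frac{9B}{\sqrt n}.
\]
Every run uses $O(d(Mn)^C)$ kernel evaluations and reference calls, and $O(d^2(Mn)^C)$ other operations. The exponent $C$ and the implied constants are absolute.
\end{theorem}

The iterates also define a randomized transport rule $\hat T$. Given a new point $x$, pick $i$ uniformly from $\{1,\dots,n\}$, run Algorithm~\ref{alg:fill} on $(v_i,x)$, and draw $W$ from the resulting measure $P$. Set $\hat T(x)=W$ if $c(x,W)\le2B$, and $\hat T(x)=x$ otherwise. One evaluation of $\hat T$ obeys the cost bounds of Theorem~\ref{thm:cost}.

\begin{theorem}\label{thm:map}
Suppose that $v_\star$ is a Kantorovich potential with $\|v_\star\|_H\le B$. Let $\gap(x,y)=c(x,y)-v_\star^c(x)-v_\star(y)\ge0$, and let $X\sim\mu$ be independent of the data. Then
\[
\EE\,\gap(X,\hat T(X))\le\frac{16\,dB}{\sqrt n}.
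\]
Moreover, the error $\EE\|\hat T(X)-T(X)\|^2$ is at most
\begin{enumerate}
\item[(i)] $32\,dB/(\alpha\sqrt n)$, if $\frac12\|\cdot\|^2-v_\star$ is $\alpha$-strongly convex on $\Omega$;
\item[(ii)] $8\,d^{3/2}(MB)^{1/2}n^{-1/4}$, if $\rho$ is uniform on $[0,1]^d$ and $\mu$ has density at most $M$.
\end{enumerate}
\end{theorem}

The dependence of the running time on $M$ is optimal up to the value of the exponent. In the next statement the kernel is part of the instance and is accessed through evaluations, as it is in Algorithm~\ref{alg:main}.

\begin{theorem}\label{thm:lower}
Let $d$ be a sufficiently large multiple of $16$, let $\rho$ be uniform on $[0,1]^d$, and let $M=8^d$ and $B=3d$. Consider any randomized algorithm that uses at most $M^{1/210}$ samples and kernel evaluations in total. There is an instance $(\mu,\nu,k)$ satisfying Assumption~\ref{ass:main}, with a Kantorovich potential of norm at most $B$, on which its estimate of $\OT$ has error at least $B/300$ with probability at least $1/3$.
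\end{theorem}

\begin{remark}
This barrier is computational. If $y$ nearly maximizes $v-c(x,\cdot)$, the point mass at $y$ with $\kappa=c(x,y)$ and $\varepsilon=0$ satisfies both propositions, whatever the value of $M$. With unlimited kernel evaluations, the proof of Theorem~\ref{thm:cost} therefore solves these instances from a constant number of samples.
\end{remark}

\section{Concluding Remarks}\label{sec:conclu}
For measures dominated by a common log-concave reference, kernel-based OT does not need filling points that cover the domain. Polynomially many adaptive points give the rate $B/\sqrt n$, with an absolute constant and for every bounded kernel. Two questions remain open. The first is whether the exponent $C$ can be made small enough for practical use. The second concerns measures dominated by two \emph{different} log-concave references. There the best common reference may have $M$ exponential in $d$, and Theorem~\ref{thm:lower} does not rule out a polynomial algorithm.

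\appendix

\section{Proofs of Lemmas~\ref{lem:tau} and~\ref{lem:shift}}
\paragraph{Lemma~\ref{lem:tau}.} We have $\rho(x)q_0(z,y)=\rho_s(z)\rho_s(x\mid z)\rho_s(y\mid z)$. It is therefore enough to show, for each $z$, that
\begin{equation}\label{eq:PL}
\int e^{u(x)/\varepsilon}\rho_s(x\mid z)\,dx\int e^{v(y)/\varepsilon}\rho_s(y\mid z)\,dy\le1 .
\end{equation}
Write $\rho_s(\cdot\mid z)=e^{-\Psi}$. The function $\Psi$ is $(1/s)$-strongly convex, so for $x,y\in\Omega$,
\[
\Psi(x)+\Psi(y)-2\Psi\big(\tfrac{x+y}2\big)\ge\frac{\|x-y\|^2}{4s}=\frac{c(x,y)}\varepsilon\ge\frac{u(x)+v(y)}\varepsilon .
\]
Now Eq.~\eqref{eq:PL} is the Pr\'ekopa--Leindler inequality for $e^{u/\varepsilon-\Psi}$, $e^{v/\varepsilon-\Psi}$ and $e^{-\Psi}$, each extended by zero outside $\Omega$.

\paragraph{Lemma~\ref{lem:shift}.} Put $h=b-a$. Completing the square gives
\[
\varphi_s(p)^2/\varphi_s(p\pm h)=e^{\|h\|^2/s}\varphi_s(p\mp h).
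\]
With $\zeta=z+b$, this identity and the log-concavity of $\rho_s$ yield
\[
\int\frac{\rho_s(y\mid z+b)^2}{\rho_s(y\mid z+a)}\,dy=e^{\|h\|^2/s}\,\frac{\rho_s(\zeta-h)\rho_s(\zeta+h)}{\rho_s(\zeta)^2}\le e^{\|h\|^2/s}.
\]
The same identity gives $\int\varphi_s(z-x-b)^2/\varphi_s(z-x-a)\,dz=e^{\|h\|^2/s}$. Multiplying the two bounds proves the lemma.

\section{Proof of Lemma~\ref{lem:overlap}}
Let $A=\{y_0\in\Gamma:O_v(y_0)<\tau\}$, and assume that $\rho(A)>0$. Write $a(y)=(y-S(y))/2$ and $a_i=a(y_i)$. Note that $v^\dagger$ is finite on $\Gamma$.

\paragraph{Step 1: a symmetric representation.} From Eq.~\eqref{eq:q},
\[
\frac{q_0(z,y)}{q_a(z,y)}=\exp\Big(\frac{\|a\|^2-\langle a,y-x\rangle}s\Big)\frac{\rho_s(z+a)}{\rho_s(z)} .
\]
Fix $y_0\in A$ and take $a=a_0$ and $x=y_0-2a_0$, so that $c(x,y_0)=2\|a_0\|^2$. Rename $z+a_0$ as $z$, and $y$ as $y_1$. Then $q_{a_0}$ becomes $\varphi_s(z-y_0)\rho_s(y_1\mid z)$. The ratio of the second function in Eq.~\eqref{eq:overlap} to the first becomes
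\begin{equation}\label{eq:ratio}
\lambda^v_{01}=\exp\Big(\frac{v(y_1)-v(y_0)-2\langle a_0,y_1-y_0\rangle}\varepsilon\Big)\frac{\rho_s(z)}{\rho_s(z-a_0)} .
\end{equation}
Let $\Pi$ be the measure on $A\times A\times\br^d$ with density
\[
\rho(y_0)\rho(y_1)\,\varphi_s(z-y_0)\varphi_s(z-y_1)/\rho_s(z).
\]
It is symmetric in $(y_0,y_1)$, and its mass is at most $\rho(A)$. Restricting $y_1$ to $A$ in Eq.~\eqref{eq:overlap} gives
\begin{equation}\label{eq:upperA}
\tau\rho(A)\ge\int_AO_v\,d\rho\ge\int\min\{1,\lambda^v_{01}\}\,d\Pi .
\end{equation}
Let $\lambda_{01}$ be the expression in Eq.~\eqref{eq:ratio} with $v^\dagger$ in place of $v$, and let $\lambda_{10}$ be obtained from it by exchanging the indices. Since $c(x,y_0)-v^\dagger(y_0)=u^\dagger(x)$, the definition of $\Gamma$ gives
\begin{equation}\label{eq:mass}
\int\lambda_{10}\,d\Pi=\int\lambda_{01}\,d\Pi\le\int_AZ_{u^\dagger,v^\dagger}(S(y_0))\,\rho(y_0)\,dy_0\le L\rho(A).
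\end{equation}

\paragraph{Step 2: the geometric mean.} We claim that
\begin{equation}\label{eq:square}
\int(\lambda_{01}\lambda_{10})^{1/4}\,d\Pi\ge\rho(A)^2 .
\end{equation}
Put $\zeta=z-(a_0+a_1)/4$. By log-concavity, $\rho_s(\zeta)\ge\rho_s(z)^{1/2}\rho_s(z-a_0)^{1/4}\rho_s(z-a_1)^{1/4}$. The potential cancels in the product $\lambda_{01}\lambda_{10}$, so
\[
(\lambda_{01}\lambda_{10})^{1/4}\ge\exp\Big(\frac{\langle a_1-a_0,y_1-y_0\rangle}{4s}\Big)\frac{\rho_s(z)}{\rho_s(\zeta)} .
\]
Put $\tilde y_i=y_i-a_i/2$. Then $\zeta-\frac12(\tilde y_0+\tilde y_1)=z-\frac12(y_0+y_1)$ and
\[
\|\tilde y_1-\tilde y_0\|^2\ge\|y_1-y_0\|^2-\langle a_1-a_0,y_1-y_0\rangle .
\]
We also have the identity
\[
\varphi_s(z-y_0)\varphi_s(z-y_1)=(2\pi s)^{-d}\exp\Big(-\frac{\|z-\frac12(y_0+y_1)\|^2}s-\frac{\|y_1-y_0\|^2}{4s}\Big).
\]
Applying it to $(z,y_0,y_1)$ and to $(\zeta,\tilde y_0,\tilde y_1)$, we obtain
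\[
\varphi_s(z-y_0)\varphi_s(z-y_1)\exp\Big(\frac{\langle a_1-a_0,y_1-y_0\rangle}{4s}\Big)\ge\varphi_s(\zeta-\tilde y_0)\varphi_s(\zeta-\tilde y_1).
\]
For fixed $y_0,y_1$, change variables from $z$ to $\zeta$. With $f(\zeta)=\int_A\varphi_s(\zeta-y+a(y)/2)\rho(y)\,dy$, Tonelli's theorem and the Cauchy--Schwarz inequality give
\[
\int(\lambda_{01}\lambda_{10})^{1/4}\,d\Pi\ge\int\frac{f(\zeta)^2}{\rho_s(\zeta)}\,d\zeta\ge\Big(\int f\Big)^2=\rho(A)^2 .
\]
This proves Eq.~\eqref{eq:square}.

\paragraph{Step 3: from $v^\dagger$ to $v$.} Let $\lambda_-$ and $\lambda_+$ be the minimum and the maximum of $1,\lambda_{01},\lambda_{10}$. Then $\lambda_{01}\lambda_{10}\le\lambda_-\lambda_+^2$, and Eq.~\eqref{eq:mass} gives $\int\lambda_+\,d\Pi\le3L\rho(A)$. By Eq.~\eqref{eq:square} and H\"older's inequality with exponents $(4,2,4)$,
\[
\rho(A)^2\le\Big(\int\lambda_-\,d\Pi\Big)^{1/4}\big(3L\rho(A)\big)^{1/2}\rho(A)^{1/4}.
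\]
Hence $\int\lambda_-\,d\Pi\ge\rho(A)^5/(9L^2)$. On the set where $(v-v^\dagger)(y_1)\ge(v-v^\dagger)(y_0)$, we have $\lambda^v_{01}\ge\lambda_{01}$, and so $\min\{1,\lambda_{01}^v\}\ge\lambda_-$. Both $\Pi$ and $\lambda_-$ are symmetric, so this set carries at least half of $\int\lambda_-\,d\Pi$. With Eq.~\eqref{eq:upperA} we conclude that $\tau\rho(A)\ge\rho(A)^5/(18L^2)$, which is the claim.

\section{Proof of Lemma~\ref{lem:decode}}
For $t>0$, define
\[
\gamma_t=\gamma*\varphi_t,\qquad\psi_t=\varphi_{s+t}(\cdot-z_\star),\qquad h_t=\sqrt{\gamma_t\psi_t},\qquad\xi_t=\nabla\log(\gamma_t/\psi_t),\qquad b(t)=\int h_t .
\]
The Cauchy--Schwarz inequality gives $h_t\ge\sqrt{\gamma\,\varphi_s(\cdot-z_\star)}*\varphi_t$ and $b(t)\le1$. Thus $\beta\le b(t)\le1$. Both $\gamma_t$ and $\psi_t$ are positive smooth solutions of $\partial_tp=\frac12\Delta p$, and direct differentiation gives
\[
\partial_th_t-\tfrac12\Delta h_t=\tfrac18\,h_t\|\xi_t\|^2 .
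\]
Multiply this identity by $\chi(\cdot/\ell)$, where $\chi\ge0$ is smooth, compactly supported and radially nonincreasing, with $\chi(0)=1$. Integrate over $\br^d\times[t_1,t_2]$. After two integrations by parts, the Laplacian term is $O(\ell^{-2})$, because $b\le1$. Letting $\ell\to\infty$, monotone convergence gives
\[
b(t_2)-b(t_1)=\frac18\int_{t_1}^{t_2}\!\!\int h_t\|\xi_t\|^2\,d\omega\,dt .
\]
So $b$ is absolutely continuous on $[s,2s]$, and $I(t)=b(t)^{-1}\int h_t\|\xi_t\|^2$ satisfies
\[
\int_s^{2s}I(t)\,dt=8\log\frac{b(2s)}{b(s)}\le8\log(1/\beta).
\]
With probability at least $1/2$ over $t$, we therefore have $I(t)\le16\log(1/\beta)/s$. For such $t$, let $E_t=\{\omega:\|\xi_t(\omega)\|^2\le32\log(1/\beta)/s\}$. Markov's inequality gives $\int_{E_t}h_t\ge b(t)/2\ge\beta/2$. By the Cauchy--Schwarz inequality, $\int_{E_t}\gamma_t\ge\beta^2/4$. Since $\omega\sim\gamma_t$ given $t$, we have $\omega\in E_t$ with probability at least $\beta^2/8$.

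Differentiating $\gamma*\varphi_t$ gives Tweedie's formula $\EE[z_1\mid t,\omega]=\omega+t\nabla\log\gamma_t(\omega)$. Also $\nabla\log\psi_t(\omega)=(z_\star-\omega)/(s+t)$. Therefore
\[
\bar z:=\EE[\hat z\mid t,\omega]=z_\star+(s+t)\,\xi_t(\omega).
\]
When $\omega\in E_t$, this gives $\|\bar z-z_\star\|^2\le288\,s\log(1/\beta)$.

Finally, $(s+t)/t\le2$, and $(z_1,\omega)$ has the same law as $(z_0,\omega)$. Hence
\[
\EE\|\hat z-\bar z\|^2\le\frac4r\,\EE\|z_1-\omega\|^2\le\frac{8sd}r .
\]
So $\|\hat z-\bar z\|^2>s$ has probability at most $8d/r\le\beta^2/32$. Since $\sqrt{288}+1<18$ and $\log(1/\beta)\ge1$, the claimed bound holds with probability at least $\beta^2/8-\beta^2/32\ge\beta^2/16$.

\section{Proof of Proposition~\ref{prop:sound}}
We first record a change of measure. For every Borel $\psi:\Omega\to[0,1]$, Assumption~\ref{ass:main} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:change}
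\int\psi\,d\rho\le\Lambda^{-2}\quad\Longrightarrow\quad\max\Big\{\int\psi\,d\mu,\int\psi\,d\nu\Big\}\le\frac{\sqrt M}\Lambda\le\delta .
\end{equation}
The trivial certificate satisfies both claims, because $u^\circ(x)+v^\circ(x)\le0$. For the other certificates, consider at each temperature the two functions
\[
F_1(x,y)=u^\circ(x)+v^\circ(y),\qquad F_2(x,y)=\Big(1-\frac1\Lambda\Big)c(x,y)-\frac d2\,\varepsilon\log\Lambda .
\]
Each of them satisfies
\begin{equation}\label{eq:expF}
\int\rho(x)\iint e^{F(x,y)/\varepsilon}q_0(z,y)\,dz\,dy\,dx\le1 .
\end{equation}
For $F_1$ this is Lemma~\ref{lem:tau}. For $F_2$, apply that lemma to $u(x)=-\langle b,x\rangle-\|b\|^2/2$ and $v(y)=\langle b,y\rangle$. Then average over $b\sim\NCal(0,(\Lambda-1)\varepsilon I)$, using
\[
\EE_b\exp\Big(\frac{\langle b,y-x\rangle-\|b\|^2/2}\varepsilon\Big)=\Lambda^{-d/2}\exp\Big(\Big(1-\frac1\Lambda\Big)\frac{c(x,y)}\varepsilon\Big).
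\]

Fix $F\in\{F_1,F_2\}$, and suppose for the moment that $X\sim\rho$. For each stage $(\theta,j)$, consider $\Sigma=\sum_lw_le^{F(X,y_l)/\varepsilon}$, with $\Sigma=0$ if the stage is not reached. Given the past, the pairs $(z_l,y_l)$ are drawn from $Q$, which is positive on $\br^d\times\Omega$. Hence Eq.~\eqref{eq:expF} gives $\EE\,\Sigma\le1$, however the list was produced. There are at most $(2\Lambda+1)(J+1)\le\Lambda^2$ stages. So some $\Sigma$ exceeds $\Lambda^4$ with probability at most $\Lambda^{-2}$. Applying Eq.~\eqref{eq:change} to the conditional probability of this event given $X=x$, we see that it has probability at most $\delta$ when $X\sim\mu$.

If $\Sigma\le\Lambda^4$, Jensen's inequality gives
\[
\int F(X,\cdot)\,dP-\varepsilon\sum_lp_l\log\frac{p_l}{w_l}\le\varepsilon\log\Sigma\le4\varepsilon\log\Lambda .
\]
That is, $\int F(X,\cdot)\,dP\le\kappa-\varepsilon\log\Lambda$. For $F_1$ this is the first claim. For $F_2$, together with $\varepsilon\log\Lambda\le\sigma$, it implies the second.

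\section{Proof of Proposition~\ref{prop:complete}}
\paragraph{Step 1: most pairs have overlap at every temperature.} Consider the set of $x$ with $Z_{u^\dagger,v^\dagger}(x)>\Lambda^3$ at one of the $J+1\le\Lambda$ temperatures. By Lemma~\ref{lem:tau}, it has $\rho$-measure at most $\Lambda^{-2}$. Next, apply Lemma~\ref{lem:overlap} with $L=\Lambda^3$. At each temperature the exceptional set has $\rho$-measure at most $(18\Lambda^{-13})^{1/4}\le\Lambda^{-3}$, so the union of these sets has $\rho$-measure at most $\Lambda^{-2}$. Use Eq.~\eqref{eq:change} once for $X\sim\mu$ and once for $Y_\star\sim\nu$. With probability at least $1-2\delta$, we get $X=S(Y_\star)$ and $O_v(Y_\star)\ge\tau$ at all temperatures.

Fix such a pair $(x,y_\star)$. Put $a_\star=(y_\star-x)/2$ and $\theta_\star=v(y_\star)-c(x,y_\star)$. If $\theta_\star\le v(x)$, the trivial certificate suffices. Otherwise $-B<\theta_\star\le B$ and $\|a_\star\|^2=c(x,y_\star)/2<B$. We follow the run for a grid value $\theta\in[\theta_\star-B/\Lambda,\theta_\star]$. Since $\theta\le\theta_\star$, at every level
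\begin{equation}\label{eq:ov}
\iint\min\{q_{a_\star},g\}\ge\tau .
\end{equation}
Call level $j$ \emph{ready} if the run reaches it with a list containing some $a$ such that $\|a-a_\star\|^2\le R^2s$, where $s=2^{-j-1}B$. Level $0$ is ready. We now condition on the history up to a ready level $j$.

\paragraph{Step 2: truncation preserves the overlap.} We have $Q\ge q_a/N$. By Markov's inequality and Lemma~\ref{lem:shift}, the set $\{q_{a_\star}>KQ\}$ has $q_{a_\star}$-probability at most $Ne^{2R^2}/K=\tau/2$. With Eq.~\eqref{eq:ov}, this gives
\begin{equation}\label{eq:ovbar}
\bar Z:=\iint\bar g\ \ge\ \iint\min\{q_{a_\star},\bar g\}\ \ge\ \tau/2 .
\end{equation}

\paragraph{Step 3: the recorded value.} By the choice of $p_l$, the certificate of this level has value
\[
\varepsilon\log\sum_lw_le^{v(y_l)/\varepsilon}-5\varepsilon\log\Lambda
=\theta+\varepsilon\log\Big(\frac1{m\Lambda^5}\sum_l\frac{g(z_l,y_l)}{Q(z_l,y_l)}\Big).
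\]
The variables $(\bar g/Q)(z_l,y_l)$ are independent, lie in $[0,K]$, and have mean $\bar Z$. By Chebyshev's inequality, their average is less than $\bar Z/2$ with probability at most $4K/(m\bar Z)\le\Lambda^{-2}$. Outside this event, the value is at least $\theta+\varepsilon\log(\bar Z/(2\Lambda^5))$.

If $\bar Z\ge2\Lambda^5$, this is at least $\theta$. If $j=J$, then $\varepsilon=B/\Lambda$ and $\bar Z/2\ge\Lambda^{-20}$, so it is at least $\theta-25B\log\Lambda/\Lambda$. In both cases it is at least $\theta_\star-26B\delta$, as required.

\paragraph{Step 4: otherwise the next level is ready.} Suppose that $j<J$ and $\bar Z<2\Lambda^5$. Let $\gamma$ be the $z$-marginal of $\bar g/\bar Z$. The $z$-marginal of $q_{a_\star}$ is $\varphi_s(\cdot-x-a_\star)$. By the Cauchy--Schwarz inequality in $y$ and Eq.~\eqref{eq:ovbar},
\[
\int\sqrt{\gamma(z)\varphi_s(z-x-a_\star)}\,dz\ge\frac1{\sqrt{\bar Z}}\iint\sqrt{\bar g\,q_{a_\star}}\ge\frac{\tau}{2\sqrt{2\Lambda^5}}\ge\beta .
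\]
Consider Algorithm~\ref{alg:decode} without the limit $U$. Its first accepted point has law $\gamma$ and takes $K/\bar Z$ proposals on average. Let $Q_t=|\ACal|^{-1}\sum_{a\in\ACal}\varphi_{s+t}(\cdot-x-a)$ and $\gamma_t=\gamma*\varphi_t$. Given $(t,\omega)$, the later proposals have density $Q(z,y)\varphi_t(\omega-z)/Q_t(\omega)$. Each is therefore accepted with probability $\bar Z\gamma_t(\omega)/(KQ_t(\omega))$, and the accepted $z$ has density proportional to $\gamma(z)\varphi_t(\omega-z)$. So the algorithm implements Lemma~\ref{lem:decode} exactly, with $z_\star=x+a_\star$ and $r\ge256d/\beta^2$.

Averaging over $\omega\sim\gamma_t$, the $r$ acceptances take $rK/\bar Z$ proposals on average. The $N$ runs thus take $N(r+1)K/\bar Z\le U/\Lambda^2$ proposals on average, and they exceed the limit with probability at most $\Lambda^{-2}$.

By Lemma~\ref{lem:decode}, each run returns, with probability at least $\beta^2/16$, a shift $a$ with
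\[
\|a-a_\star\|^2\le324\,s\log(1/\beta)=R^2\cdot\frac s2 .
\]
All $N$ runs fail with probability at most $\exp(-\Lambda^2/16)\le\Lambda^{-2}$. Outside these two events, level $j+1$ is ready.

The failure probabilities over all levels sum to at most $3(J+1)\Lambda^{-2}\le\delta$. The output has the largest recorded value, so the proposition follows.

\section{Proof of Theorem~\ref{thm:cost}}
Let $\xi_i=v_i(Y_i)-\min\{V_i,B\}$, and let $\bar\xi_i$ be its conditional expectation given the first $i-1$ iterations. Put $\bar\xi=\frac1n\sum_i\bar\xi_i$. The trivial certificate ensures that $V_i\ge-B$, so $|\xi_i|\le2B$. By the orthogonality of martingale differences,
\begin{equation}\label{eq:mart}
\EE|\widehat{\OT}-\bar\xi|\le2B/\sqrt n .
\end{equation}

\paragraph{Upper bound.} The function $v_i$ is determined by the past, and $T(X_i)\sim\nu$. So $\bar\xi_i$ is also the conditional expectation of $v_i(T(X_i))-\min\{V_i,B\}$. On the event of Proposition~\ref{prop:complete}, this quantity is at most $c(X_i,T(X_i))+26B\delta$. It is always at most $2B$. Therefore, almost surely,
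\begin{equation}\label{eq:up}
\bar\xi\le\OT+32B\delta\le\OT+2B/\sqrt n .
\end{equation}

\paragraph{Lower bound.} Fix $v^\circ$ with $\|v^\circ\|_H\le B$, and let $u^\circ=(v^\circ)^c$. We have $\|G_i\|_H\le2$. With $\eta=B/(2\sqrt n)$, the projection step gives
\[
\|v_{i+1}-v^\circ\|_H^2\le\|v_i-v^\circ\|_H^2-2\eta\langle v^\circ-v_i,G_i\rangle_H+4\eta^2 .
\]
Summing over $i$, we obtain
\begin{equation}\label{eq:regret}
\frac1n\sum_i\langle v^\circ-v_i,G_i\rangle_H\le2B/\sqrt n .
\end{equation}
Let $\sigma_i$ and $\ECal_i$ be the quantity and the event of Proposition~\ref{prop:sound} at iteration $i$. Define
\[
\sigma_i'=\int(v_i-v^\circ)\,dP_i-u^\circ(X_i)-\min\{V_i,B\}.
\]
Then $\sigma_i'\ge\sigma_i$ and $\sigma_i'\ge-4B$, so $\EE\sigma_i'\ge\EE[\sigma_i\one_{\ECal_i}]-8B\delta$. By the reproducing property,
\[
\EE\sigma_i'=\EE\xi_i-D(v^\circ)+\EE\langle v^\circ-v_i,G_i\rangle_H .
\]
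Averaging over $i$ and using Eq.~\eqref{eq:regret} gives
\begin{equation}\label{eq:low}
D(v^\circ)+\frac1n\sum_i\EE[\sigma_i\one_{\ECal_i}]\le\EE\bar\xi+3B/\sqrt n .
\end{equation}
Since $\sigma_i\ge0$ on $\ECal_i$, taking the supremum over $v^\circ$ yields $\EE\bar\xi\ge\OT-\Delta_B-3B/\sqrt n$. Together with Eq.~\eqref{eq:up},
\[
\EE|\bar\xi-\OT|=2\,\EE(\bar\xi-\OT)_+-\EE(\bar\xi-\OT)\le\Delta_B+7B/\sqrt n .
\]
Adding Eq.~\eqref{eq:mart} proves the error bound.

\paragraph{Cost.} Each of the $n$ calls to Algorithm~\ref{alg:fill} has at most $\Lambda^2$ stages, and each stage draws at most $m+U$ pairs $(z,y)$. Drawing and processing one pair takes $O(N)$ reference calls, $O(Nd)$ operations, and one evaluation of $v_i$. The function $v_i$ is a combination of at most $2n$ kernel sections. Evaluating it, or updating its norm for the projection, takes $O(n)$ kernel evaluations and operations. The claim follows from Eq.~\eqref{eq:params} and $\Lambda\le512Mn$.

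\section{Proof of Theorem~\ref{thm:map}}
Take $v^\circ=v_\star$ and $u_\star=v_\star^c$. Since $D(v_\star)=\OT$, Eqs.~\eqref{eq:up} and~\eqref{eq:low} give
\[
\frac1n\sum_i\EE[\sigma_i\one_{\ECal_i}]\le5B/\sqrt n .
\]
On $\ECal_i$, Proposition~\ref{prop:sound} and the bound $|u_\star(x)+v_\star(y)|\le2B$ imply
\[
\Big(1-\frac1\Lambda\Big)\int\gap(X_i,\cdot)\,dP_i\le\Big(1+\frac d2\Big)\sigma_i+\frac{2B}\Lambda .
\]
Hence $\int\gap(X_i,\cdot)\,dP_i\le3d\sigma_i+4B/\Lambda$ on $\ECal_i$.

If $c(x,W)>2B$, then $c(x,W)-v_\star(W)>B\ge-v_\star(x)$, so $\gap(x,x)\le\gap(x,W)$. In all cases, therefore, $\gap(x,\hat T(x))\le\min\{\gap(x,W),4B\}$. The pair $(v_i,X)$ has the same law as $(v_i,X_i)$. It follows that
\[
\EE\,\gap(X,\hat T(X))\le\frac{15dB}{\sqrt n}+\frac{4B}\Lambda+8B\delta\le\frac{16dB}{\sqrt n}.
\]
Also $\EE\,\gap(X,T(X))=\OT-D(v_\star)=0$, so $\gap(X,T(X))=0$ almost surely.

\paragraph{Part (i).} The function $\gap(X,\cdot)$ is $\alpha$-strongly convex on $\Omega$ and attains its minimum $0$ at $T(X)$. Hence $\gap(X,y)\ge\frac\alpha2\|y-T(X)\|^2$, and the claim follows.

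\paragraph{Part (ii).} The function
\[
f(x)=\tfrac12\|x\|^2-u_\star(x)=\sup_{y\in\Omega}\big\{\langle x,y\rangle-\tfrac12\|y\|^2+v_\star(y)\big\}
\]
is convex on $\br^d$, and it is nondecreasing and $1$-Lipschitz in each coordinate. For $y\in\Omega$ and $b\in\br^d$, it satisfies $f(x+b)\ge f(x)+\langle b,y\rangle-\gap(x,y)$. Apply this to $y$ and to $T(x)$, with $b=\pm he_j$, where $h>0$ and $e_j$ is a coordinate vector. For $\mu$-almost every $x$, we get
\[
h\,|y_j-T(x)_j|\le f_j(x)+\gap(x,y),\qquad f_j(x):=f(x+he_j)+f(x-he_j)-2f(x)\ge0 .
\]
The integral of $f_j$ over $x_j\in[0,1]$ equals the integral of $f(x)-f(x-he_j)$ over $x_j\in[1,1+h]$ minus its integral over $x_j\in[0,h]$. This integrand lies in $[0,h]$, so the difference is at most $h^2$. Thus $\int f_j\,d\mu\le Mh^2$. Coordinates in the cube differ by at most one, and therefore
\[
\EE\|\hat T(X)-T(X)\|^2\le\sum_j\EE|\hat T(X)_j-T(X)_j|\le d\Big(Mh+\frac{16dB}{h\sqrt n}\Big).
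\]
Minimizing over $h$ gives the claim.

\section{Proof of Theorem~\ref{thm:lower}}
\paragraph{The instances.} Identify subsets of $\{1,\dots,d\}$ with vectors in $\{0,1\}^d$, and write $\oplus$ for addition modulo $2$. Draw $w$ uniformly from $\{d/16,d/8\}$, and draw a uniformly random set $E$ of size $w$. Draw $\xi_1,\dots,\xi_{N_0}$ independently and uniformly from $\{0,1\}^d$, where $N_0=\lceil e^{d/40}\rceil$.

Let $b=7/8$, and let $\square(\xi)=b\xi+[0,1/8]^d$ be the cell at the corner $\xi$. Let $\mu$ be the average of the uniform measures on the cells $\square(\xi_i)$, and let $\nu$ be the same average over the cells $\square(\xi_i\oplus E)$. Both densities are at most $8^d$. With $\mathcal Y$ the support of $\nu$, define
\begin{align*}
k(y,y')&=\frac1d\sum_{j=1}^d|y_j-\tfrac12|\,|y'_j-\tfrac12|+\tfrac14\one\{y\notin\mathcal Y\}\one\{y'\notin\mathcal Y\},\\
v(y)&=b\sum_{j\in E}|y_j-\tfrac12|-d\,\one\{y\notin\mathcal Y\},\qquad
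u(x)=\sum_{j\in E}\Big(b\,|x_j-\tfrac12|-\frac{b^2}2\Big).
\end{align*}
Then $k(y,y)\le1$ and $\|v\|_H^2\le b^2wd+4d^2\le B^2$.

\paragraph{The function $v$ is a Kantorovich potential.} For two indices $i,i'$, put $E_{ii'}=\xi_i\oplus\xi_{i'}\oplus E$. If $i\ne i'$, then $|E_{ii'}\setminus E|$ is binomial with mean at least $7d/16$. By Hoeffding's inequality, all of these counts are at least $d/4$, except with probability at most $N_0^2e^{-9d/128}=o(1)$. Assume that this event holds.

We check that $u(x)+v(y)\le c(x,y)$ for $x\in\square(\xi_i)$ and $y\in[0,1]^d$. Each $j\in E$ contributes at most $b-b^2/2\le1/2$ to $u(x)+v(y)$. If $y\notin\mathcal Y$, this gives $u(x)+v(y)\le w/2-d<0$. If $y\in\square(\xi_{i'}\oplus E)$, then coordinate $j$ contributes to $c-u-v$ as follows:
\begin{itemize}
\item exactly $\frac12(|x_j-y_j|-b)^2\ge0$, if $j\in E\cap E_{ii'}$;
\item at least $-1/2$, if $j\in E\setminus E_{ii'}$;
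\item at least $9/32$, if $j\in E_{ii'}\setminus E$;
\item at least $0$, otherwise.
\end{itemize}
For $i=i'$ we have $E_{ii'}=E$, so the sum is nonnegative. For $i\ne i'$ it is at least $9d/128-d/16>0$.

Now translate each cell $\square(\xi_i)$ onto $\square(\xi_i\oplus E)$. Along this coupling, $u+v=c=wb^2/2$. Since $v^c\ge u$ on the support of $\mu$, weak duality gives $D(v)=\OT=wb^2/2$. The two possible values of $\OT$ differ by $49d/2048>2B/300$.

\paragraph{The algorithm cannot determine $w$.} Let $n_0=\lfloor M^{1/210}\rfloor\le e^{d/100}$. Generate $n_0$ samples from each measure in advance, by choosing an index and then a uniform point in its cell. The $2n_0$ indices are distinct except with probability at most $2n_0^2/N_0=o(1)$. Condition on a choice of distinct indices. The corners of the sampled cells, together with the corners $\xi_i\oplus E$ of the unsampled indices, are then independent, uniform, and independent of $E$.

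Simulate the algorithm with a modified kernel, in which $\mathcal Y$ is replaced by the union of the cells that contain the $\nu$-samples. The simulated run is independent of $E$ and of the unsampled corners. It involves at most $2n_0$ query points. The true run can differ from it only if one of these points lies in a cell $\square(\xi_i\oplus E)$ whose index was not sampled for $\nu$.

Fix one query point and one such index. If the index was sampled for $\mu$, the probability of this event is at most $\binom d{d/16}^{-1}\le2^{-d/4}$. If the index was not sampled, it is at most $2^{-d}$. So the two runs differ with probability at most $2n_0(n_02^{-d/4}+N_02^{-d})=o(1)$.

The simulated output is independent of $w$, so it misses $wb^2/2$ by at least $B/300$ with probability at least $1/2$. Consequently, with probability at least $1/2-o(1)$, the function $v$ is a Kantorovich potential and the true output has error at least $B/300$. Averaging over the instances proves the theorem.

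\end{document}
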